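# Learning with Chance-Corrected Losses from Inexact Gradients: A One-Batch Law and a Sharp Threshold for Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss can be corrected for chance by subtracting its average over permutations of the labels. The Pure Square Euclidean Distance (PSED) is built this way, on the premise that the subtracted term, random consistency, misleads training. We determine what the subtraction costs when training sees bounded gradients only up to an error. Cost counts gradient steps and their precision, not running time. For any classification problem with known class proportions and any architecture, corrected losses on batches of $b$ samples can beat chance at polynomial cost only if $b$ samples alone give an inverse-polynomial advantage. Conversely, if they do, purpose-built corrected losses on $b+3$ samples simulate every statistical query algorithm. For halfspaces on $\{0,1\}^d$ with balanced classes and otherwise arbitrary inputs, we locate the threshold: the cost is exponential for $b\le(1-\delta)d$ and quasi-polynomial for $b\ge(1+\delta)d$. The upper bound rests on a new weak learner that uses $(1+\delta)d$ samples, where the classical ones use about $2d$. Finally, we give a Gaussian problem that gradient descent on the uncorrected distance solves in $O(\log d)$ steps, while PSED has exponential cost for every batch size and every encoder that processes samples separately.

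## 1. Introduction

A useful representation makes samples of one class similar and samples of different classes dissimilar. This can be measured by comparing the similarity matrix $\mathbf K$ of a batch of $n$ samples with the class adjacency matrix $\mathbf M$, where $M_{ij}=\mathbb 1\{y_i=y_j\}$. The Square Euclidean Distance (SED) is

$$d_{SED}=\|\mathbf K-\mathbf M\|_F^2. \tag{1}$$

Some agreement between the two matrices survives when the labels are shuffled. Wang et al. (2025) call this *random consistency* and subtract the average of (1) over label permutations. Their closed form can be written as

$$d_{PSED}=-2\sum_{i\ne j}K_{ij}(M_{ij}-\bar M), \tag{2}$$

where $\bar M$ is the mean off-diagonal entry of $\mathbf M$. The same correction applies to any loss, and the result is called *pure*. They argue that random consistency misguides optimization, and they leave the optimization of PSED to future work.

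The underlying question is whether random consistency can be removed without losing the ability to learn. The subtracted term carries information about the input distribution, which ordinary training accumulates over many batches. A pure loss can also see the input distribution, through interactions inside a batch. It is therefore unclear whether anything is lost, and how the answer depends on the batch size.

We answer this for training from bounded, inexact gradients, with known class proportions. The contributions are as follows:

- **A one-batch law.** Any pure training run that beats chance can be turned into a learner that beats chance from one batch, with polynomially related advantage. Conversely, such a learner lets purpose-built pure losses, with three more samples per batch, simulate every statistical query algorithm (Theorems 5.1 and 5.2).
- **A sharp threshold.** For halfspaces on $\{0,1\}^d$ with balanced classes, the query cost of pure training falls from exponential to quasi-polynomial as the batch size passes from $(1-\delta)d$ to $(1+\delta)d$ (Theorem 5.3 and Corollary 5.4).
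- **A separation of SED from PSED.** On a well-conditioned Gaussian problem, gradient descent on SED succeeds quickly. PSED has exponential cost for every encoder that processes samples separately (Theorem 5.5).

The proofs are given in the Appendix.

## 2. Related Work

### 2.1. Chance-Corrected Losses

The pure consistency framework was developed for accuracy by Wang et al. (2020) and for similarity matrices by Wang et al. (2025). The unbiased estimator of the Hilbert–Schmidt independence criterion (Song et al., 2012) and peer loss (Liu & Guo, 2020) are also pure in the sense of Section 3, so our lower bounds cover them.

### 2.2. Learnability

Learning from inexact averages is the statistical query model of Kearns (1998). Bshouty and Feldman (2002) split a query into a label-free part and a correlational part. Feldman (2008) characterized weak learning from correlational queries and showed that they cannot learn halfspaces under arbitrary distributions. Malach et al. (2021) proved related limits for gradient descent. These results concern single-sample queries. They do not extend to pure batch losses in general, since by Theorem 5.2 such losses can simulate all statistical queries. Feldman and Ghazi (2017) studied batch queries without a purity constraint.

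For sample size, the classical guarantee is that about twice the VC dimension suffices to beat chance (Haussler et al., 1994; Helmbold & Warmuth, 1995). For halfspaces this is about $2d$. We know of no earlier distribution-free guarantee of inverse quasi-polynomial advantage from $(1+\delta)d$ samples.

Our proofs borrow the following ideas.

- Theorem 5.1 combines the null-answer argument of Blum et al. (1994) with the hybrid argument that turns refutation into learning (Vadhan, 2017; Kothari & Livni, 2018).
- The hard halfspaces use modular sums with a carry, as in Sherstov (2021).
- The weak learner seeks a weak form of radial isotropy (Forster, 2002). It uses the leverage-capping procedure of Cohen et al. (2015), the exponential mechanism (McSherry & Talwar, 2007), and a Peierls-type counting argument.
- The Gaussian example combines a periodic target (Shamir, 2018), a hint in the input distribution (Daniely & Malach, 2020), and a pairwise correlation bound (Diakonikolas et al., 2017).

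## 3. Definitions and Training Model

A sample is $z=(x,y)$ with $y\in\{1,\dots,k\}$. A *problem* $\mathcal P$ is a set of distributions of $z$ that share known class proportions $\pi$, with $\pi_*=\min_r\pi_r>0$. A *statistic* is a measurable function $g$ from batches to a Euclidean space, with $\|g\|\le1$. Batches are i.i.d. The main example of a statistic is the gradient of a loss, divided by a bound on its norm.

**Definition 3.1.** A statistic is *pure* if its average over all permutations of the labels is zero on every batch. It is *pure of order $b$* if, under every distribution, it has the same mean as some fixed pure statistic of $b$ samples.

Thus the normalized gradient of any corrected loss on batches of size $b$ is pure of order $b$. This includes networks with batch normalization or attention across samples.

**Definition 3.2.** A *training algorithm* adaptively chooses statistics $g_1,\dots,g_T$, possibly at random. For a precision $\tau\in(0,1]$, it receives one of two kinds of feedback.

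- **(F1) Bounded error.** The answer is any vector within distance $\tau$ of $\mathbb E_Pg_t$. Guarantees must hold for all such answers.
- **(F2) Noisy averages.** The answer is the average of $g_t$ over $R$ fresh batches, plus $N(0,\tau^2I)$ noise.

Its *cost* is $C=(T+1)/\tau^2$. It is *pure of order $b$* if every $g_t$ is. It is a *statistical query algorithm* if it uses (F1) and arbitrary statistics of one sample.

Nothing is assumed about the architecture, the number of parameters or the update rule.

We describe the output of training by a statistic $\psi(x,y)$ of one sample, and measure it by its pure consistency

$$\mathrm{pc}_P(\psi)=\big\|\mathbb E_P\psi-\mathbb E_{P_X\otimes\pi}\psi\big\|. \tag{3}$$

A randomized classifier that predicts $r$ with probability $h(r\mid x)$ has *advantage*

$$\mathrm{adv}_P(h)=\mathbb E_P\big[h(y\mid x)/\pi_y\big]-1. \tag{4}$$

It corresponds to $\psi=\pi_*h(y\mid x)/\pi_y$, for which $\mathrm{pc}_P(\psi)=\pi_*|\mathrm{adv}_P(h)|$. With two balanced classes, the advantage is $1-2\cdot\text{error}$.

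For balanced labels $y=\pm1$, a representation $\phi$ with $\|\phi\|\le1$ corresponds to $\psi=y\phi(x)$. By convexity, a linear head with weight vector $w$ has cross-entropy at least $\ln2-\frac12\|w\|\,\mathrm{pc}_P(\psi)$. Bounds on (3) therefore also limit the scheme of Wang et al. (2025), which fits such a head to the PSED-trained representation.

**Definition 3.3.** The *$m$-sample advantage* of a problem is

$$A_m(\mathcal P)=\sup_{\mathcal A}\ \inf_{P\in\mathcal P}\ \mathbb E_{S\sim P^m}\,\mathrm{adv}_P(\mathcal A(S)),$$

where $\mathcal A$ ranges over all randomized learners that see $m$ samples and nothing else.

## 4. Properties Analysis

**Property 1 (Zero mean under independence).** A pure statistic has mean zero whenever $x$ and $y$ are independent.

**Property 2 (Order of PSED).** Let $K_{ij}=K_\theta(x_i,x_j)$ for a symmetric function with $\|\nabla_\theta K_\theta\|\le B$. For every batch size $n\ge2$, the statistic $\nabla_\theta d_{PSED}/(2Bn(n-1))$ is pure of order 4.

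So enlarging the batch does not raise the order of PSED when the encoder processes samples separately.

**Property 3 (From consistency to prediction).** For every statistic $\psi$ of one sample, there is a learner that uses one sample and has expected advantage $\frac14\mathrm{pc}_P(\psi)^2$ for every $P$ with class proportions $\pi$.

This advantage is never negative. Learners built from different statistics can therefore be averaged without cancellation.

## 5. Learnability of Pure Losses

### 5.1. The One-Batch Law

**Theorem 5.1.** *Suppose a pure algorithm of order $b$ and cost $C$ outputs $\psi$ with $\mathbb E\,\mathrm{pc}_P(\psi)\ge\epsilon>0$ for every $P\in\mathcal P$. The feedback may be (F1), or (F2) with $R\ge4C/\epsilon^2$. Then*

$$A_b(\mathcal P)\ \ge\ \frac{\epsilon^2}{32\,b^2\,C}. \tag{5}$$

**Theorem 5.2.** *Suppose a learner with $m$ samples has expected advantage at least $\alpha>0$ on every $P\in\mathcal P$. Then every statistical query algorithm of cost $C$ can be simulated on $\mathcal P$, under (F1), by a pure algorithm of order $m+3$ and cost at most $32C/(\pi_*\alpha)^2$.*

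Fix $\pi$ and consider any problem that statistical queries solve at polynomial cost. The order needed to solve it by pure training at polynomial cost equals, within three, the number of samples needed to beat chance by an inverse polynomial. The number of batches consumed during training does not change this requirement.

### 5.2. The Threshold for Halfspaces

Let $\mathcal H_d$ contain all distributions on $\{0,1\}^d\times\{\pm1\}$ whose labels are balanced and given by a halfspace.

**Theorem 5.3.** *Fix $\delta\in(0,1)$. For all sufficiently large $d$:*

*(a) if $m\le(1-\delta)d$, then $A_m(\mathcal H_d)\le2^{-\delta d/7}$;*

*(b) if $m\ge(1+\delta)d$, then $A_m(\mathcal H_d)\ge\exp(-O(\delta^{-2}\log^3d))$.*

We combine this with two published results. First, halfspaces on $\{0,1\}^d$ can be learned to error $\epsilon$ under any distribution by statistical queries at cost $\mathrm{poly}(d,1/\epsilon)$ (Blum et al., 1998; Dunagan & Vempala, 2008). Second, a class of VC dimension $v$ has a predictor with expected error at most $v/(m+1)$ from $m$ samples (Haussler et al., 1994). Hence $A_{2d+2}(\mathcal H_d)\ge1/(2d+3)$. Theorems 5.1–5.3 now give the following.

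**Corollary 5.4.** *Fix $\delta\in(0,1)$ and let $d$ be large. Consider pure algorithms of order $b$ on $\mathcal H_d$ under (F1).*

- *If $b\le(1-\delta)d$, reaching pure consistency $\epsilon$ costs at least $\epsilon^22^{\delta d/7}/(32d^2)$.*
- *If $b\ge(1+\delta)d$, error $\epsilon$ is reached at cost $\exp(O(\delta^{-2}\log^3d))\,\mathrm{poly}(1/\epsilon)$.*
- *If $b\ge2d+5$, error $\epsilon$ is reached at cost $\mathrm{poly}(d,1/\epsilon)$.*

Without the correction, single-sample queries already achieve polynomial cost.

### 5.3. SED Compared with PSED

For a unit vector $u\in\mathbb R^d$, let $P_u$ be the distribution with

$$x\sim N\big(0,\ I-\tfrac12uu^{\mathsf T}\big),\qquad y=\operatorname{sign}\sin(d\langle u,x\rangle).$$

The classes are balanced and the input covariance has condition number 2.

**Theorem 5.5.** *For the problem $\{P_u\}$ and all sufficiently large $d$:*

*(a) $A_d\le2^{-d/2}$. Hence, under the conditions of Theorem 5.1, every pure algorithm of order at most $d$ has cost at least $\epsilon^22^{d/2}/(32d^2)$. This covers PSED with any batch size and any kernel as in Property 2.*

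*(b) Let $f_\theta(x)=\langle\theta,x\rangle\mathbb 1\{\|x\|\le d\}$ and $K_{ij}=f_\theta(x_i)f_\theta(x_j)$, with any batch size $n\ge2$. Run gradient descent on $d_{SED}/(n(n-1))$ with step $1/24$ from a uniformly random unit vector, renormalizing $\theta$ after each step. Query the gradient divided by $16d^4$, with $\tau=d^{-10}$, under (F1) or under (F2) with $R\ge\tau^{-2}$. After $O(\log d)$ steps, with probability $1-o(1)$, one of the two classifiers $\pm\operatorname{sign}\sin(d f_\theta(x))$ has error $O(1/d)$.*

In (b), progress comes from the term $\|\mathbf K\|_F^2$, which the correction deletes.

## 6. Methodology

This section gives the two constructions behind the upper bounds.

**A pure loss that carries any query.** Let $h_S$ be the classifier learned from $S=(z_1,\dots,z_m)$, averaged over the learner's randomness. Define

$$\chi=\pi_*\left(\frac{h_S(y_{m+1}\mid x_{m+1})}{\pi_{y_{m+1}}}-\frac{h_S(y_{m+2}\mid x_{m+1})}{\pi_{y_{m+2}}}\right). \tag{6}$$

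Swapping $y_{m+1}$ and $y_{m+2}$ changes its sign. Multiplying any loss on a further sample $z_{m+3}$ by $\chi$ therefore gives a pure loss. Its mean is a positive multiple of the original mean whenever the learner beats chance.

**A weak learner from $(1+\delta)d$ samples.** Replace $x\in\{0,1\}^d$ by $(x,1)/\sqrt{d+1}\in\mathbb R^D$, where $D=d+1$, so that $\|x\|\le1$. Every Boolean halfspace has integer coefficients of size $d^{O(d)}$ (Muroga et al., 1961). So there is a known $\gamma=d^{-O(d)}$ such that every target has a unit vector $w$ with $y\langle w,x\rangle\ge\gamma$.

We seek a linear map under which a fresh point has a large normalized margin with non-negligible probability. For weights $c_i>0$ on a set of points, define

$$\Sigma=I+\sum_ic_ix_ix_i^{\mathsf T},\qquad \ell_i=c_i\,x_i^{\mathsf T}\Sigma^{-1}x_i,\qquad \Phi_c(s)=\sum_i(\ell_i-s)_+ .$$

The number $\ell_i$ is the *leverage* of point $i$. We want weights that keep every leverage away from 1 and that depend only mildly on any one point.

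Put $n=\lceil(1+\delta)d\rceil$ and $\kappa=1-D/n$, so that $\kappa\ge\delta/3$ for large $d$. Set

$$L=\lceil3\log_2n\rceil,\qquad \eta=\frac{\kappa}{2L+4},\qquad s_j=1-\frac\kappa2+j\eta .$$

Weights lie in the grid $\{1,e^\eta,\dots,e^{(G-1)\eta}\}$, where $G$ is the least integer for which the top value is at least $\gamma^{-2}$. Let $N(c)$ count the weights below the top value. With $\lambda=3\kappa^{-1}\ln(5nG)$, define

$$\mathcal E(c)=\lambda N(c)+\frac{6\lambda}{\eta}\sum_{j=0}^L\Phi_c(s_j). \tag{7}$$

**Algorithm 1. Weak learner for halfspaces**

INPUT: $n$ samples. OUTPUT: a classifier.

1. Draw weights $c$ for the first $n-1$ inputs with probability proportional to $e^{-\mathcal E(c)}$.
2. Set $\phi(x)=\Sigma^{-1/2}x/\|\Sigma^{-1/2}x\|$.
3. Apply Property 3 to $\psi=y\phi(x)$, using the last sample.

We do not claim that step 1 can be carried out in polynomial time.

## 7. Conclusion

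With inexact gradients, pure training can begin to learn only when one batch is enough to beat chance. Past that point, suitable pure losses recover the full power of statistical queries. For halfspaces the transition occurs at batch size $d$, to first order.

The lower bounds are worst-case statements and do not conflict with the benchmark gains reported for PSED. They do not cover algorithms that exploit exact single-batch gradients, which can encode the samples themselves (Abbe & Sandon, 2020). It remains open whether the cost for halfspaces is polynomial for all batch sizes between $(1+\delta)d$ and $2d$.

# Appendix

## 8. Proof

### 8.1. Proof of Properties 1–3

**Property 1.** Under independence, permuting the labels does not change the law of a batch. The mean of a statistic therefore equals the mean of its permutation average, which is zero. □

**Property 2.** Among the $n(n-1)$ ordered pairs of indices, $4(n-2)$ share exactly one index with $\{1,2\}$, and $(n-2)(n-3)$ share none. Let $p_1$ and $p_0$ be the corresponding fractions. By (2) and symmetry, the normalized gradient has the same mean as

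$$-\frac{\nabla_\theta K_{12}}{B}\Big[p_1(M_{12}-M_{13})+p_0(M_{12}-M_{34})\Big].$$

This has norm at most $p_1+p_0\le1$. It is pure because all $M_{ij}$ with $i\neq j$ have the same average over permutations of the four labels. □

**Property 3.** Put $\bar\psi(x,y)=\psi(x,y)-\sum_r\pi_r\psi(x,r)$. Then $\|\bar\psi\|\le2$ and $\mathrm{pc}_P(\psi)=\|\mathbb E_P\bar\psi\|$. Given one sample $z'$, predict with

$$h(r\mid x)=\pi_r\Big(1+\tfrac14\langle\bar\psi(z'),\bar\psi(x,r)\rangle\Big).$$

These numbers are nonnegative and sum to 1. By (4) and independence, the expected advantage is $\frac14\|\mathbb E_P\bar\psi\|^2$. □

### 8.2. Proof of Theorem 5.1

**Step 1: Compare with a run that uses no data.** In the *null run*, every answer is $0$ under (F1), or a fresh $N(0,\tau^2I)$ vector under (F2). Its law does not depend on $P$. Write $\mathbb E_0$ for expectation over this run, and put

$$V=\sum_{t=1}^T\mathbb E_0\|\mathbb E_Pg_t\|^2,\qquad V_0=\mathbb E_0\,\mathrm{pc}_P(\psi)^2 .$$

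Let $\Delta$ be the total variation distance between the real and null runs. Since $0\le\mathrm{pc}_P\le2$, we have $\epsilon\le\sqrt{V_0}+2\Delta$.

Under (F1), answer $0$ whenever this is allowed. The two runs then agree unless some query of the null run has $\|\mathbb E_Pg_t\|>\tau$. Hence $\Delta\le\min(1,V/\tau^2)\le\sqrt V/\tau$, and so $\epsilon\le\sqrt{5(V_0+V)}/\tau$.

Under (F2), the average over $R$ batches has second moment at most $\|\mathbb E_Pg_t\|^2+1/R$. The chain rule and convexity of relative entropy give

$$\mathrm{KL}(\text{null}\,\|\,\text{real})\le\frac{V+T/R}{2\tau^2}.$$

By Pinsker's inequality, $2\Delta\le\sqrt V/\tau+\sqrt{C/R}\le\sqrt V/\tau+\epsilon/2$. Hence $\epsilon/2\le\sqrt{2(V_0+V)}/\tau$.

In both cases,

$$V_0+V\ge\tau^2\epsilon^2/8. \tag{8}$$

**Step 2: Reduce a pure statistic to one sample.** Only means enter (8), so we may take each $g_t$ to be a pure statistic of $b$ samples. Let $g$ be such a statistic and let $Q=P_X\otimes\pi$. For $j\le b$, draw $S\sim P^{j-1}\otimes Q^{b-j}$. Let $\psi_{j,S}(z)$ be the value of $g$ when $z$ is inserted into $S$ at position $j$. By Property 1 and telescoping,

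$$\mathbb E_{P^b}g=\mathbb E_{P^b}g-\mathbb E_{Q^b}g=\sum_{j=1}^b\mathbb E_S\big[\mathbb E_P\psi_{j,S}-\mathbb E_Q\psi_{j,S}\big].$$

For uniformly random $j$, Jensen's inequality gives

$$\mathbb E_{j,S}\,\mathrm{pc}_P(\psi_{j,S})^2\ge\|\mathbb E_{P^b}g\|^2/b^2. \tag{9}$$

**Step 3: Build the learner.** Simulate the null run and choose $t$ uniformly from $\{1,\dots,T+1\}$. If $t=T+1$, select the output $\psi$. Otherwise select $\psi_{j,S}$ for $g_t$, with $j$ uniform. To generate $S$, take $b-1$ samples and replace the last $b-j$ labels by independent draws from $\pi$.

Apply Property 3 to the selected statistic, using the remaining sample. By (8) and (9), the expected advantage on every $P\in\mathcal P$ is at least

$$\frac{V_0+V/b^2}{4(T+1)}\ge\frac{\epsilon^2}{32b^2C}.\qquad\square$$

### 8.3. Proof of Theorem 5.2

The statistic $\chi$ in (6) lies in $[-1,1]$, and its second fraction has mean 1. So its mean is $a=\pi_*\mathbb E\,\mathrm{adv}_P(h_S)\ge\pi_*\alpha$. For any statistic $f$ of one sample, $\chi f(z_{m+3})$ has mean $a\,\mathbb E_Pf$. Both statistics change sign under a transposition of labels, so both are pure.

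Suppose the given algorithm has $T$ steps and precision $\tau$. Use precision $\tau'=\pi_*\alpha\tau/4$, and query $\chi$ once to obtain $\hat a$. For each query $f$, query $\chi f(z_{m+3})$ to obtain $v$, and return $v/\hat a$. Then

$$\|v/\hat a-\mathbb E_Pf\|\le\frac{2\tau'}{a-\tau'}\le\tau ,$$

so the answer is allowed. The cost is $(T+2)/\tau'^2\le32C/(\pi_*\alpha)^2$. □

### 8.4. Proof of Theorem 5.3(a)

Since $A_m$ is nondecreasing, take $m=\lfloor(1-\delta)d\rfloor$. In this subsection, put

$$n=m+1,\quad d'=d-\lceil\log_2d\rceil,\quad J=\lceil(1-\delta/2)d\rceil,\quad H=\lceil d^{2/\delta}\rceil,\quad W=2d'H^2 .$$

**Lemma 8.1.** *Fix $m$ vectors in $\{0,1\}^{d'}$ and draw $s$ uniformly from $\{0,1\}^{d'}$. Except with probability $\epsilon_0=d'H\,2^{-(d'-J)}$, there is an integer vector $v$, orthogonal to the fixed vectors, with $\langle s,v\rangle=1$ and $\|v\|_\infty\le W$.*

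**Proof.** Let $\Lambda$ be the set of integer vectors that are orthogonal to the fixed vectors and have entries at most $H$ in absolute value. Siegel's lemma (Hindry & Silverman, 2000) states that $m$ homogeneous equations in $J>m$ unknowns, with coefficients in $\{0,1\}$, have a nonzero integer solution with entries at most $J^{m/(J-m)}$ in absolute value. This bound is at most $H$. So every set of $J$ coordinates supports a vector of $\Lambda$ whose entries have greatest common divisor 1.

Fix a prime $p$ and let $r$ be the rank of $\Lambda$ modulo $p$. There are $r$ pivot coordinates on which no nonzero vector of the span vanishes entirely. The remaining coordinates number fewer than $J$, by the previous paragraph. Hence $r>d'-J$.

Given the non-pivot coordinates of $s$, orthogonality to $\Lambda$ modulo $p$ determines its pivot coordinates. This event therefore has probability at most $2^{-r}$. The numbers $\langle s,v\rangle$, $v\in\Lambda$, have absolute value at most $d'H$. A union bound over primes up to $d'H$ shows that their greatest common divisor is 1, except with probability $\epsilon_0$.

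In that case, write 1 as a shortest sum of these numbers, with repetition allowed. This is possible because $\Lambda=-\Lambda$. Order the terms by adding a positive term when the partial sum is at most 0, and a negative term otherwise. The partial sums lie in $(-d'H,d'H]$ and are distinct by minimality. So there are at most $2d'H$ terms. The sum of the corresponding vectors is the required $v$. □

**Step 1: The hard distributions.** Let $q=2^{\lfloor\delta d/6\rfloor}$ and name the labels $1$ and $2$. For $w\in\{0,\dots,q-1\}^{d'}$, put

$$B_{w,y}=\{s\in\{0,1\}^{d'}:\langle w,s\rangle\equiv y \pmod q\}.$$

Any two distinct nonzero Boolean vectors have a $2\times2$ minor equal to $\pm1$. For uniform $w$, their inner products with $w$ are therefore independent and uniform modulo $q$. So $|B_{w,y}|$ has mean $N=(2^{d'}-1)/q$ and variance at most $N$.

Let $\xi=N^{-1/3}\le2^{-d/6}$. Call $w$ *regular* if both sets have size in $[(1-\xi)N,(1+\xi)N]$. By Chebyshev's inequality, at most a fraction $2\xi$ of all $w$ are not regular.

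For regular $w$, define $P_w$ as follows. Draw $y$ uniformly, and draw $s$ uniformly from $B_{w,y}$. The input $x\in\{0,1\}^d$ consists of $s$ and the binary digits of the carry $c=(\langle w,s\rangle-y)/q\in\{0,\dots,d'-1\}$. Since $y=\langle w,s\rangle-qc$ is linear in $x$, we have $P_w\in\mathcal H_d$.

**Step 2: A nearly uniform joint law.** Draw a uniformly random regular $w$ and then $n$ samples from $P_w$. The last sample is the test point. Let $X$ be the matrix with rows $s_i$. This defines a law $\mu$ on tuples $(w,X,\mathbf c,\mathbf y)$ with $Xw=q\mathbf c+\mathbf y$ and $\mathbf y\in\{1,2\}^n$.

Call $X$ *good* if, for every $i$, the system $Xv=e_i$ has an integer solution with $\|v\|_\infty\le W$. Given $w$, the rows are independent, and each takes any given value with probability at most $q2^{-d'}$. By Lemma 8.1, $\mu(X\text{ is not good})\le nq\epsilon_0$.

Let $\nu$ give mass $q^{-d'}(2N)^{-n}$ to every tuple with good $X$, whether or not $w$ is regular. A good $X$ has nonzero rows and is surjective modulo $q$, so each $\mathbf y$ arises from exactly $q^{d'-n}$ vectors $w$. The total mass of $\nu$ is therefore at most

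$$(2^{d'}-1)^n\,2^n\,q^{-n}(2N)^{-n}=1 .$$

On tuples with regular $w$ and good $X$, the ratio $\nu/\mu$ is $1+O(n\xi)$. It follows that

$$\|\mu-\nu\|_1=O(n\xi+nq\epsilon_0).$$

**Step 3: Flip the test label.** For each good $X$, fix $v$ with $Xv=e_n$ and $\|v\|_\infty\le W$. Pair each tuple having $y_n=1$ with $(w+v,X,\mathbf c,\mathbf y+e_n)$, whenever $w+v$ remains in range. Paired tuples have the same $\nu$-mass, the same training data and the same test input, but opposite test labels. Their contributions to the advantage of any learner cancel.

In an unpaired tuple, some coordinate of $w$ is within $W$ of the ends of its range. This has $\mu$-probability $O(d'W/q)$. So every learner has average advantage at most

$$O(n\xi+nq\epsilon_0+d'W/q)\le d^{O(1/\delta)}\,2^{-\delta d/6}\le2^{-\delta d/7}.\qquad\square$$

### 8.5. Proof of Theorem 5.3(b)

We use the notation of Section 6. Let $\Sigma_{-i}=\Sigma-c_ix_ix_i^{\mathsf T}$ and $q_i=x_i^{\mathsf T}\Sigma_{-i}^{-1}x_i\le1$. Then

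$$\ell_i=\frac{c_iq_i}{1+c_iq_i},\qquad \sum_i\ell_i=D-\operatorname{tr}\Sigma^{-1}\le D. \tag{10}$$

Lowering $c_i$ does not decrease any other leverage and does not increase the total. Lowering it by one grid step decreases $\ell_i$ by at most $\eta/4$. A point of weight 1 has leverage at most $1/2$.

For $\beta\ge1/2$, the *repair at level $\beta$* repeatedly takes the first point with $\ell_i>\beta$ and lowers its weight by one step. This terminates. Let $I$ be the set of changed points and $\ell'$ the final leverages. Then

$$\ell'_i\le\beta\ \text{ for all } i,\qquad \ell_i'\ge\beta-\tfrac\eta4\ \text{ for } i\in I,\qquad \ell_i'\ge\ell_i\ \text{ for } i\notin I,\qquad \sum_i\ell_i'\le\sum_i\ell_i. \tag{11}$$

The second bound holds because a leverage cannot fall after the last change to its own weight.

For a list $S$ of points, let $\mu_S$ be the law on weights proportional to $e^{-\mathcal E}$. The parameters of Section 6 stay fixed when a point is deleted.

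**Lemma 8.2.** *For any $n$ points, with $\mu_S$-probability at least $1/2$, all leverages are at most $1-\eta$ and some weight has the top value.*

**Proof.** Call $c$ *bad* if some leverage exceeds $1-\eta=s_{L+1}$. Then $\Phi_c(s_L)>\eta$, while

$$\Phi_c(s_0)\le n\kappa/2=n(L+2)\eta\le2^L\eta .$$

So some $j<L$ satisfies $\Phi_c(s_j)\le2\Phi_c(s_{j+1})$. Take the first such $j$ and repair at level $s_{j+1}$. This gives weights $c'$ and a nonempty set $I$.

By (11), $\sum_{i\in I}\ell_i\ge\sum_{i\in I}\ell_i'\ge|I|(s_j+3\eta/4)$. Hence $\Phi_c(s_j)\ge3\eta|I|/4$, and

$$\Phi_c(s_{j+1})\ge3\eta|I|/8 .$$

For $s\le s_j$, (11) gives $\min(\ell_i',s)\ge\min(\ell_i,s)$ for every $i$. Since $\Phi_c(s)=\sum_i\ell_i-\sum_i\min(\ell_i,s)$, we get $\Phi_{c'}(s)\le\Phi_c(s)$. For $s\ge s_{j+1}$, we have $\Phi_{c'}(s)=0$. Finally, $N(c')\le N(c)+|I|$. Therefore

$$\mathcal E(c)-\mathcal E(c')\ge\frac{6\lambda}\eta\cdot\frac{3\eta|I|}8-\lambda|I|\ge\lambda|I| .$$

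At most $(nG)^r$ weight vectors differ from a given $c'$ in exactly $r$ coordinates. Summing over $c'$,

$$\mu_S(\text{bad})\le\sum_{r\ge1}(nGe^{-\lambda})^r\le\sum_{r\ge1}5^{-r}=\frac14 .$$

For the second claim, start with all weights at the top and repair at level $s_0$. By (10) and (11), the number of changed points is at most

$$\frac D{s_0-\eta/4}\le\frac{(1-\kappa)n}{1-5\kappa/8}\le(1-3\kappa/8)n .$$

The resulting weights have $\mathcal E\le\lambda(1-3\kappa/8)n$. Any weights with $N(c)=n$ have $\mathcal E\ge\lambda n$. So $\mu_S(N=n)\le G^ne^{-3\kappa\lambda n/8}\le1/4$. □

**Lemma 8.3.** *Let $\Gamma=\lambda+6\lambda(L+1)/\eta$. Every event $F$ that depends only on the weights other than $c_i$ satisfies $\mu_S(F)\le e^{2\Gamma}\mu_{S\setminus i}(F)$.*

**Proof.** Deleting point $i$ removes a leverage $\ell_i\le1$. By (10), it raises the other leverages by a total of at most $\ell_i$. So each $\Phi_c(s_j)$ changes by at most 1, and $\mathcal E$ changes by at most $\Gamma$.

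Sum over the $G$ values of $c_i$. The unnormalized mass of $F$ for $S$ is at most $Ge^\Gamma$ times its mass for $S\setminus i$. The normalizing constant for $S$ is at least $Ge^{-\Gamma}$ times that for $S\setminus i$. □

**Step 1: Some point has a large held-out margin.** Fix $n$ labelled points and the target $w$. Let $F_i$ be the event

$$\frac{y_i\langle w,x_i\rangle}{\|\Sigma_{-i}^{1/2}w\|\,\|\Sigma_{-i}^{-1/2}x_i\|}\ge\sqrt{\frac\eta n}. \tag{12}$$

It does not depend on $c_i$. Take weights as in Lemma 8.2, and let $i$ maximize $c_i\langle w,x_i\rangle^2$. The maximum is at least 1, because some weight is at least $\gamma^{-2}$. Hence

$$w^{\mathsf T}\Sigma_{-i}w\le n\,c_i\langle w,x_i\rangle^2,\qquad c_iq_i=\frac{\ell_i}{1-\ell_i}\le\frac1\eta .$$

These two bounds give (12), so $\sum_i\mu_S(F_i)\ge1/2$. By Lemma 8.3,

$$\sum_{i=1}^n\mu_{S\setminus i}(F_i)\ge\tfrac12e^{-2\Gamma}. \tag{13}$$

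**Step 2: Pass to a fresh point.** Let $\Sigma$ and $\phi$ come from steps 1 and 2 of Algorithm 1, and put $\tilde w=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$. For a fresh sample $(x,y)$, the quantity $y\langle\tilde w,\phi(x)\rangle$ is always positive and has the form of the left side of (12). By (13) and exchangeability, it is at least $\sqrt{\eta/n}$ with probability at least $e^{-2\Gamma}/(2n)$. Therefore

$$\mathbb E\,\mathrm{pc}_P(y\phi)\ge\mathbb E\,\big\langle\tilde w,\mathbb E_P[y\phi(x)]\big\rangle\ge\frac{\sqrt\eta\,e^{-2\Gamma}}{2n^{3/2}} .$$

Property 3 and Jensen's inequality give $A_n(\mathcal H_d)\ge\eta e^{-4\Gamma}/(16n^3)$.

Finally, $G=O(\eta^{-1}d\log d)$, so $\Gamma=O(\kappa^{-2}L^2\ln(nG))=O(\delta^{-2}\log^3d)$ for large $d$. Since $m\ge n$, the claim follows. □

### 8.6. Proof of Theorem 5.5

**Part (a).** Let $Q$ draw $x\sim N(0,I)$ and an independent uniform label. Put $p(t)=\sqrt2e^{-t^2/2}$ and $s(t)=\operatorname{sign}\sin(dt)$. With $t=\langle u,x\rangle$, the density of $P_u$ relative to $Q$ is

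$$L_u(x,y)=p(t)\big(1+y\,s(t)\big)\in[0,3].$$

Let $\bar h(S,x)\in[-1,1]$ be the mean prediction of a learner with $d$ samples. Its advantage, averaged over uniform $u$, is

$$\mathbb E_Q\Big[\bar h(S,x)\,\mathbb E_u\Big((ps)(\langle u,x\rangle)\prod_{i=1}^dL_u(z_i)\Big)\Big].$$

Let $u,v$ be independent uniform unit vectors, and let $\rho=\langle u,v\rangle$. Since $0\le\mathbb E_QL_uL_v\le3$, the Cauchy–Schwarz inequality gives

$$A_d^2\le3^d\,\mathbb E|r(\rho)|,\qquad r(\rho)=\mathbb E\big[(ps)(Z)\,(ps)(Z')\big],$$

where $Z,Z'$ are standard normal with correlation $\rho$. We always have $|r|\le2$.

Suppose $1-\rho^2\ge1/100$. Given $Z$, weighting the law of $Z'$ by $p$ gives a multiple of a Gaussian law with variance $(1-\rho^2)/(2-\rho^2)\ge1/101$. The Fourier series $s(t)=\frac4\pi\sum_{j\text{ odd}}\sin(jdt)/j$ shows that $s$ has mean $O(e^{-d^2/202})$ under every such Gaussian. Hence $|r(\rho)|=O(e^{-d^2/202})$.

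The variable $1-\rho^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which is stochastically larger than $\mathrm{Beta}(\frac{d-1}2,1)$. So it is below $1/100$ with probability at most $10^{-(d-1)}$. Altogether $A_d^2=O(0.3^d)\le2^{-d}$. The cost bound follows from Theorem 5.1.

**Part (b).** For unit $\theta$, the gradient of $d_{SED}/(n(n-1))$ has norm at most $16d^4$, so the query is a statistic. Removing the truncation from $f_\theta$ changes the mean gradient by $e^{-\Omega(d^2)}$.

Put $\Sigma=I-\frac12uu^{\mathsf T}$ and $\sigma=\theta^{\mathsf T}\Sigma\theta$. The vector $\mu=\mathbb E[yx]$ is parallel to $u$. Without truncation,

$$\frac{\mathbb E\,d_{SED}}{n(n-1)}=\sigma^2-\langle\mu,\theta\rangle^2+\frac12+\frac{3\sigma^2-2\sigma+1}{n-1}.$$

Its gradient is $2a\Sigma\theta-2\langle\mu,\theta\rangle\mu$, where $a=2\sigma+\frac{6\sigma-2}{n-1}\in[1,6]$ for unit $\theta$. An exact step multiplies the part of $\theta$ orthogonal to $u$ by $1-a/12$. It multiplies the part along $u$ by at least $1-a/24\ge3/4$. The ratio of these factors is at most $22/23$.

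The feedback error is at most $d\tau$ in all $O(\log d)$ steps. This always holds under (F1). Under (F2) it holds with probability $1-o(1)$, since the mean squared error is at most $(d+1)\tau^2$. Each update is then within $d^{-5}$ of the exact one.

Let $\zeta$ be the tangent of the angle between $\theta$ and the line through $u$. Initially $\zeta\le d$ with probability $1-O(d^{-1/2})$. While $\zeta\le d$, we have $|\langle\theta,u\rangle|\ge1/(2d)$, so

$$\zeta_{\text{next}}\le\frac{\frac{22}{23}\zeta+3d^{-4}}{1-3d^{-4}}\le0.96\,\zeta+4d^{-4}.$$

After $\lceil150\ln d\rceil$ steps, $\zeta\le d^{-3}$. Thus $\|\theta-u\|\le d^{-3}$, after changing the sign of $\theta$ if necessary.

The corresponding classifier can err only on one of three events:

- $\|x\|>d$;
- $|\langle\theta-u,x\rangle|>d^{-2}$;
- $\langle u,x\rangle$ is within $d^{-2}$ of a zero of $\sin(dt)$.

Their probabilities are $e^{-\Omega(d^2)}$, $O(d^{-2})$ and $O(1/d)$, respectively. □
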